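\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{IEEEproof}[1][Proof]%
  {\par\noindent\textit{#1:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\title{Interpolation Alone Creates Spurious Minima\\ in Gain-Scheduled LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Spurious local minima of scheduled LQR costs are usually attributed to
differences between the plants. We show that interpolating the gains
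produces them even when all the plants are identical, and we determine
exactly in which dimensions. They are impossible for first-order plants
and for second-order plants with one input. They occur in every other
dimension, and for almost every plant with at least two states and two
inputs. Adding vertices is not a general remedy: for an open class of
plant families, piecewise-linear schedules with $N$ vertices on a uniform
grid have $2^{\Omega(N)}$ local minima at a fixed cost above the optimum.
In the exceptional dimensions, adding vertices does work. Every Lipschitz
family, however heterogeneous, then has a single stationary point for
large $N$, and gradient descent converges to it linearly from any feasible
schedule.
\end{abstract}

\section{Introduction}
The cost of one linear quadratic regulator has a single stationary point,
which gradient descent finds at a linear rate~\cite{fazel}. A gain
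schedule controls a family of plants by interpolating a few vertex gains,
and one would like to know how much of this landscape it inherits.
Shakeri, Baranyi, and Mesbahi~\cite{sbm} proved that the scheduled cost
obeys a star-convexity inequality once its gradient is evaluated with the
optimal covariances. They deduced linear convergence on sublevel
components where a certain mismatch ratio stays below one. The ratio
requires the minimizer, and they asked for guarantees that hold a priori.
Their one example of a spurious minimum uses a single gain on two plants
with opposite input matrices. They left open whether a schedule with two
or more vertices can have one.

Earlier guarantees for a shared gain assume that the plants are close to
one another~\cite{dr,nguyen,cui}, including when the controller has
memory~\cite{fir}, or they assume gradient dominance
outright~\cite{pasdar}. For schedules, a receding-horizon surrogate is
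convex stage by stage~\cite{rhpg}. The known obstructions come from
structured gains, whose stabilizing sets can have exponentially many
components~\cite{bu,feng}, or from differing plants, whose common
stabilizers can form a noncontractible set~\cite{lee}. It is classical
that a blend of stabilizing gains need not stabilize~\cite{stilwell}, but
that fact does not decide whether local minima exist. This literature
suggests a simple picture. Heterogeneity causes the difficulty, and a fine
enough schedule, in which each vertex gain serves nearly identical plants,
should remove it.

We show that this picture is correct in the lowest dimensions and false in
general. The plants have $n$ states and $m$ inputs, and the vertex gains
are unstructured.
\begin{itemize}
\item For a plant that does not depend on the scheduling parameter, the
cost is always free of spurious minima if and only if $n=1$ or
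$(n,m)=(2,1)$. Otherwise four vertices suffice to create one. For
$n,m\ge2$ this happens for almost every plant, and the obstruction is a
Chern number (\S\ref{sec:dim}).
\item Every set of weighting functions that does more than switch between
gains admits a spurious minimum, for some second-order plant and some grid
weights. This answers the two-vertex question of~\cite{sbm}
(\S\ref{sec:weights}).
\item If $n=1$ or $(n,m)=(2,1)$, a condition on the pointwise Riccati gains
gives gradient dominance on the entire feasible set, with no heterogeneity
bound. Refinement enforces this condition (\S\ref{sec:refine}).
\item In higher dimension, refinement can create exponentially many
spurious minima, even with linear interpolation, a uniform grid, and
uniform weights. The levels that the mismatch ratio can certify may then
lie within $O(1/N)$ of the optimum (\S\ref{sec:refine}).
\end{itemize}
Two supporting lemmas are proved in Appendix~\ref{app}.

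\textit{Notation:} Norms are Euclidean or Frobenius, and
$\langle\cdot,\cdot\rangle$ is the associated inner product. The $e_j$ are
coordinate vectors. A matrix or polynomial is Schur if its eigenvalues or
roots lie in the open unit disc.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
We use the frozen-parameter formulation of~\cite{sbm}. For a plant
$x_{t+1}=Ax_t+Bu_t$ with $\mathbb{E}[x_0x_0^\top]=\Sigma_0$, the feedback
$u_t=-Kx_t$ has cost
$J(K)=\mathbb{E}\sum_{t\ge0}(x_t^\top Qx_t+u_t^\top Ru_t)$.
A \emph{design} is a list of weight vectors $w_1,\dots,w_S$ in the unit
simplex of $\R^N$, with grid weights $\nu_s>0$ summing to one. Every such
list is the sample of continuous weighting functions on a grid in $[0,1]$.
A schedule $\bK=(K_1,\dots,K_N)$ applies $K(s)=\sum_iw_{s,i}K_i$ to the
plant $(A_s,B_s)$ and has cost
\begin{equation}\label{eq:cost}
\cJ(\bK)=\sum_{s=1}^S\nu_s\,J_s\big(K(s)\big).
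\end{equation}
It is \emph{feasible} if every $A_s-B_sK(s)$ is Schur.

\textit{Assumptions:} $Q,R,\Sigma_0\succ0$, each plant is stabilizable,
and $G_w=\sum_s\nu_sw_sw_s^\top\succ0$.

Then $\cJ$ is analytic on the feasible set, infinite elsewhere, and has
compact sublevel sets~\cite[Props.~1--2]{sbm}. We write $\bK^\star$ for a
minimizer and $\cJ^\star$ for its cost. For one plant, let $P^\circ$,
$K^\circ$, $J^\circ$, and $F^\circ=A-BK^\circ$ denote the Riccati solution,
gain, cost, and closed loop. They are analytic functions of the
stabilizable pair $(A,B)$~\cite{delchamps}. The gain $K^\circ$ is the only
stationary point of $J$. With $\Delta=K-K^\circ$, $H=R+B^\top P^\circ B$,
and $\lambda_0=\lambda_{\min}(R)\lambda_{\min}(\Sigma_0)$, the
\emph{excess} of a stabilizing gain is~\cite{fazel}
\begin{equation}\label{eq:excess}
J(K)-J^\circ=\mathbb{E}\sum_{t\ge0}(\Delta x_t)^\top H(\Delta x_t)
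\ \ge\ \lambda_0\|\Delta\|^2 .
\end{equation}
The plant is \emph{constant} if $(A_s,B_s)$ does not depend on $s$. In
that case $\bK^\star=(K^\circ,\dots,K^\circ)$ is the unique minimizer.

\begin{definition}[trap]
A bounded open set $\cU$ of schedules is a \emph{well} if it contains a
feasible $\bK^0$ with $\cJ(\bK^0)<\min_{\partial\cU}\cJ$. It is a
\emph{trap} if, in addition, $\min_{\overline{\cU}}\cJ>\cJ^\star$.
\end{definition}

The minimum of $\cJ$ over the closure of a trap is attained at a spurious
local minimizer. No path of nonincreasing cost that starts near $\bK^0$
can leave the trap.

Our constructions pass through \emph{degenerate data}, meaning
$Q,\Sigma_0\succeq0$ and unnormalized $\nu_s\ge0$. For such data, $\cJ$
is the sum over time of the weighted stage costs if every closed loop on
the grid has spectral radius at most one, and $+\infty$ otherwise. Thus a
grid point of weight zero still imposes this \emph{radius constraint}. The
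\emph{energy} of an input from a given initial state is its sum of squares
along the closed-loop trajectory.

\begin{lemma}[persistence]\label{lem:persist}
(i) A well persists under small changes of the plants, of $Q,R,\Sigma_0$,
and of the design. So does a trap, for nondegenerate data.

(ii) Let the plant be constant, with either $Q\succ0$, or $Q=0$, $A$ Schur,
and $K^\circ:=0$. A well whose closure omits $(K^\circ,\dots,K^\circ)$ is a
trap for all nearby nondegenerate data. After enlarging $S$, one may take
$\nu_s=1/S$.

(iii) Let $f,g\ge0$ be lower semicontinuous on a compact set, with $g>a$
wherever $f=0$. Then $\min(Mf+g)>a$ for all large $M$.
\end{lemma}
\begin{IEEEproof}
The cost is a supremum of polynomials plus the indicator of a closed set.
It is therefore jointly lower semicontinuous in the data and the schedule,
and it is continuous at feasible schedules. Compactness of
$\overline{\cU}$ gives (i). For (ii), the unique minimizer of the perturbed
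problem is near $(K^\circ,\dots,K^\circ)$, hence outside $\overline{\cU}$.
To make the weights uniform, choose them rational and repeat each $w_s$; by
(i) the copies can then be moved apart. For (iii), the compact sets
$\{Mf+g\le a\}$ decrease with $M$ and have empty intersection.
\end{IEEEproof}

\section{The Dimension Threshold}\label{sec:dim}
\begin{theorem}\label{thm:dim}
Let the plant be constant.

(i) If $n=1$ or $(n,m)=(2,1)$, then $\bK^\star$ is the only stationary
point of $\cJ$, for all data and all designs.

(ii) For every other $(n,m)$, some design with $N=4$ and $\nu_s=1/S$ has a
trap for a nonempty open set of data $(A,B,Q,R,\Sigma_0)$.

(iii) If $n,m\ge2$, then for any $Q,R,\Sigma_0$ and every $(A,B)$ outside a
closed set of measure zero, some design with $N=4$ and $\nu_s=1/S$ has a
trap.
\end{theorem}

The proof occupies this section. Part (i) rests on a formula for the cost
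in the barycentric coordinates of Fam and Meditch~\cite{fam}. The use of a
radial derivative to exclude stationary points of an $\mathcal{H}_2$
criterion appears in~\cite{bazanella,hardt}, under phase conditions that
are not needed here.

\begin{lemma}[closed form]\label{lem:form}
Let $n=1$ or $(n,m)=(2,1)$. Then $J-J^\circ$ is a sum of at most two
functions $g=\alpha(\Delta,\Delta)/(a(K)b(K))$. Here $\alpha$ is a positive
definite symmetric bilinear form, and $a,b$ are affine with values in
$(0,1)$ on stabilizing gains. All three depend continuously on the plant.
For stabilizing $K$ and $\bar K=K^\circ+\bar\Delta$,
\begin{equation}\label{eq:radial}
\langle\nabla g(K),K-\bar K\rangle
=\Big(\frac{a(\bar K)}{a(K)}+\frac{b(\bar K)}{b(K)}\Big)g(K)
-\frac{2\alpha(\Delta,\bar\Delta)}{a(K)b(K)} .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $F=A-BK$. For $n=1$, \eqref{eq:excess} equals
$\Sigma_0\Delta^\top H\Delta/(1-F^2)$, and we take $a,b=(1\pm F)/2$. For
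$(n,m)=(2,1)$ write
\[
p(z)=\det(zI-F)=a(z-1)^2+b(z^2-1)+c(z+1)^2 .
\]
The coefficients are affine in $K$ and sum to one, and they are positive
exactly when $F$ is Schur. The Sherman--Morrison formula gives
$\Delta(zI-F)^{-1}\Sigma_0^{1/2}=\varphi(z)/p(z)$, where
$\varphi(z)=\Delta\operatorname{adj}(zI-F^\circ)\Sigma_0^{1/2}$ has degree
at most one. On the unit circle $(z-1)/(z+1)=i\omega$ is imaginary, so
\[
4\|\varphi(z)\|^2=|z-1|^2\|\varphi(-1)\|^2+|z+1|^2\|\varphi(1)\|^2 .
\]
The mean of $|z+1|^2/|p|^2$ over the circle is
$\frac1{4\pi}\int_\R|c-a\omega^2+ib\omega|^{-2}d\omega=1/(4bc)$.
Replacing $z$ by $-z$ exchanges $a$ and $c$. Parseval's identity therefore
turns \eqref{eq:excess} into
\[
J(K)-J^\circ=\frac H{16}\Big(\frac{\|\varphi(-1)\|^2}{ab}
+\frac{\|\varphi(1)\|^2}{bc}\Big).
\]
Both numerators are positive definite in $\Delta$, since $\pm I-F^\circ$ is
invertible. The quotient rule gives \eqref{eq:radial}.
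\end{IEEEproof}

Taking $\bar K=K^\circ$ in \eqref{eq:radial} and summing over the grid gives
$\langle\nabla\cJ(\bK),\bK-\bK^\star\rangle>0$ for feasible
$\bK\ne\bK^\star$. This proves Theorem~\ref{thm:dim}(i).

For the traps we identify four-vertex schedules with affine maps from a
three-dimensional affine space to the gains. Any finite set that affinely
spans that space supplies weight vectors, namely its barycentric
coordinates in a large tetrahedron.

\begin{proposition}[several inputs]\label{prop:chern}
Suppose $CF^\circ=\Phi C$ for some $C\in\R^{2\times n}$ and
$\Phi\in\R^{2\times2}$, where $CB$ has rank two and $\Phi$ has distinct
eigenvalues. Then some four-vertex design with uniform weights has a trap.
\end{proposition}
\begin{IEEEproof}
The parameter $\xi$ ranges over the traceless real $2\times2$ matrices,
whose eigenvalues are $\pm\sqrt{h(\xi)}$ with $h(\xi)=-\det\xi$. Write
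$\Phi=\theta I+\xi^\circ$, so that $h(\xi^\circ)\ne0$. The open set
$\Omega=\{\xi:\theta I+\xi\text{ is Schur}\}$ contains $\xi^\circ$. For an
affine map $K(\cdot)$ put $F(\xi)=A-BK(\xi)$. Let $\mathcal{Z}$ be the
closed set of maps that satisfy $K(\xi^\circ)=K^\circ$ and the radius
constraint on all of $\Omega$.

Choose $U$ with $CBU=I$ and set $K^0(\xi)=K^\circ+U(\xi^\circ-\xi)C$. Its
closed loop $F^0$ satisfies
\begin{equation}\label{eq:quot}
CF^0(\xi)=(\theta I+\xi)C,\qquad F^0(\xi)=F^\circ\ \text{ on }\ker C .
\end{equation}
Hence $K^0$ is stabilizing on $\Omega$ and belongs to $\mathcal{Z}$. We
separate it from the constant map by an invariant.

Let $K\in\mathcal{Z}$, and let $\psi(\xi)$ be a coefficient of the
characteristic polynomial of $F(\xi)$. This polynomial in $\xi$ is bounded
on $\Omega$, so it is constant on every line contained in $\Omega$. For
small $c>0$, the surface $\{h=c\}$ lies in $\Omega$ and is a hyperboloid of
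one sheet. It is connected, and its two rulings span each tangent plane, so
$\psi$ is constant on it. In particular $\psi(\operatorname{diag}(x,-x))$ is
even in $x$ and equals $\phi(x^2)$ for a polynomial $\phi$. Thus
$\psi=\phi\circ h$ on an open set, and therefore for all complex traceless
$\xi$.

Now evaluate $F$ on the sphere of complex parameters
\[
\xi_\omega=\sqrt{h(\xi^\circ)}
\begin{bmatrix}\omega_3&\omega_1-i\omega_2\\
\omega_1+i\omega_2&-\omega_3\end{bmatrix},
\qquad \omega\in\mathbb{S}^2\subset\R^3 .
\]
Since $h(\xi_\omega)=h(\xi^\circ)$, each $F(\xi_\omega)$ has the
characteristic polynomial of $F^\circ$. Its spectral projector for the
eigenvalue $\theta+\sqrt{h(\xi^\circ)}$ is then a fixed polynomial in
$F(\xi_\omega)$, so it is continuous in $(K,\omega)$. The ranges of these
projectors form a complex vector bundle over $\mathbb{S}^2$. Nearby
families of projectors have isomorphic range bundles, so the first Chern
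number is locally constant on $\mathcal{Z}$. For the constant map it is
zero. For $K^0$, \eqref{eq:quot} shows that $C$ maps the bundle, with
constant kernel, onto an eigenline bundle of $\xi_\omega$. That is the Hopf
bundle, whose Chern number is $\pm1$.

Thus $\mathcal{Z}$ splits into disjoint closed sets
$\mathcal{Z}_0\ni K^\circ$ and $\mathcal{Z}_1\ni K^0$. Let $g(K)$ be the
total excess at four affinely independent points of $\Omega$. The set
$\mathcal{B}=\{g\le g(K^0)\}$ is compact. Choose a bounded open
$\cU\supset\mathcal{Z}_1\cap\mathcal{B}$ whose closure misses
$\mathcal{Z}_0$. The closed conditions defining $\mathcal{Z}$ have no
common solution in the compact set $\partial\cU\cap\mathcal{B}$. This
remains true when $\Omega$ is replaced by a suitable finite subset
$\Omega'$. Give weight $M$ to $\xi^\circ$, weight one to the four points,
and weight zero to $\Omega'$. By Lemma~\ref{lem:persist}(iii), $\cU$ is a
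well for large $M$, and Lemma~\ref{lem:persist}(ii) applies.
\end{IEEEproof}

The invariant is the Chern number of a conical eigenvalue crossing,
familiar from the geometric phase~\cite{simon}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dim}(iii)]
Almost every real matrix $F$ has distinct eigenvalues. It then satisfies
$CF=\Phi C$ for some real $C$ of rank two, where $\Phi$ has distinct
eigenvalues, and $CB$ has rank two for almost every $B$. The pairs $(F,B)$
that fail the hypothesis of Proposition~\ref{prop:chern} thus form a
semialgebraic null set. It lies in the zero set of a nonzero polynomial
$\pi$. The stabilizable pairs form an open set of full measure, which is
connected because $A$ can be scaled to zero. On it the map
$(A,B)\mapsto(F^\circ,B)$ is analytic, and its derivative at $(0,0)$ is the
identity. So $\pi(F^\circ,B)$ is a nonzero analytic function, and its zero
set is null.
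\end{IEEEproof}

For a controllable plant with one input the stabilizing gains form a
bounded set, so the argument above is unavailable. We use a rigidity
property of cubics instead. Let $\mathcal{P}$ be the set of real monic
cubics with all roots in the closed unit disc, and put
\[
r(z)=z^2+\tfrac35,\qquad p_x(z)=(z-x)r(z),\qquad
\mathcal{L}=\{p_x:x\in\R\}.
\]

\begin{lemma}[rigidity]\label{lem:rigid}
Among the affine self-maps $T$ of the monic cubics that satisfy
$T\mathcal{P}\subset\mathcal{P}$, $Tp_1=p_1$, and
$T\mathcal{L}\subset\mathcal{L}$, the identity is isolated.
\end{lemma}
\begin{IEEEproof}
Write $p=\sum_{i=0}^3a_i(z-1)^{3-i}(z+1)^i$ with $\sum_ia_i=1$. The
substitution $\zeta=(z-1)/(z+1)$ and the Routh--Hurwitz test show that
$a_i\ge0$ and $a_1a_2\ge a_0a_3$ on $\mathcal{P}$. The set $\mathcal{P}$
contains the four coordinate vectors and, up to normalization,
$(1,u,v,uv)$ for all $u,v>0$. The polynomials $5p_1$ and $5p_{-1}$ have
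coordinates $a^+=(2,1,2,0)$ and $a^-=(0,2,1,2)$. Affine maps are
$4\times4$ matrices with unit column sums.

If the identity is not isolated, there is a nonzero limit $V$ of matrices
$(T-I)/\|T-I\|$ with $T\to I$. Its columns sum to zero, its off-diagonal
entries are nonnegative, and for some $c\in\R$,
\begin{equation}\label{eq:flag}
Va^+=0,\qquad Va^-=c\,(2,-1,1,-2)^\top .
\end{equation}
At $a=(1,u,v,uv)$ the inequality $a_1a_2\ge a_0a_3$ is tight, so
\[
v(Va)_1+u(Va)_2-uv(Va)_0-(Va)_3\ge0\qquad(u,v>0).
\]
The coefficient of $v^2$ is $V_{12}+(V_{13}-V_{02})u-V_{03}u^2$, and it
must be nonnegative for all $u>0$. Hence $V_{03}=0$ and $V_{13}\ge V_{02}$.
The coefficient of $u^2$ gives $V_{23}\ge V_{01}$ in the same way.

Row $3$ of $Va^+=0$ forces $V_{30}=V_{31}=V_{32}=0$. Row $3$ of the second
equation in \eqref{eq:flag} then gives $V_{33}=-c$, so $V_{13}+V_{23}=c$.
Its row $0$ gives $c=V_{01}+V_{02}/2$. Therefore
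\[
V_{01}+V_{02}\le V_{23}+V_{13}=V_{01}+V_{02}/2,
\]
so $V_{02}=V_{13}=0$, $V_{01}=V_{23}=c\ge0$, and $V_{11}=-c-V_{21}$. Row
$1$ of the second equation now gives $V_{12}=c+2V_{21}$. Row $1$ of the
first becomes $2V_{10}+c+3V_{21}=0$, and all three terms must vanish. The
only off-diagonal entry left is $V_{20}$, which vanishes by row $2$ of
$Va^+=0$. Thus $V=0$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dim}(ii)]
By part (iii) and Lemma~\ref{lem:persist}, it suffices to find one trap for
$m=1$ and each $n\ge3$. Let $n=3$. Take a ball $\cU$ about the identity
whose closure contains no constant map and no other map of the kind in
Lemma~\ref{lem:rigid}. There are $x\in(0,1)$ and a finite, affinely
spanning set $\Omega'$ of Schur cubics such that no $T\in\partial\cU$
satisfies
\begin{equation}\label{eq:three}
T\Omega'\subset\mathcal{P},\qquad Tp_x=p_x,\qquad Tp_0\in\mathcal{L}.
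\end{equation}
Otherwise, letting $x\to1$ and letting $\Omega'$ increase to a dense subset
of $\mathcal{P}$ would produce a limit on $\partial\cU$ of the excluded
kind.

Take $(A,B)$ controllable, with $A$ having characteristic polynomial $p_x$.
Pole placement identifies gains affinely with monic cubics, and hence
schedules with maps $T$. Let $\Pi$ be the orthogonal projector onto the
$A$-invariant plane $\ker r(A)$. The gains with $K\Pi=0$ form a line, and
their closed-loop polynomials are divisible by $r$. This line is therefore
$\mathcal{L}$.

Set $Q=0$, $R=1$, and $\Sigma_0=I+\Pi/\sigma$. Give weight one to $p_x$,
weight $\sigma$ to $p_0$, and weight zero to $\Omega'$. The first stage
alone gives $\cJ\ge\|K(p_x)\|^2+\|K(p_0)\Pi\|^2$. By \eqref{eq:three} and
compactness, $\cJ$ has a positive lower bound on $\partial\cU$ that does
not depend on $\sigma$. At the identity $\cJ=O(\sigma)$, because initial
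states in $\ker r(A)$ generate no input at $p_0$. So $\cU$ is a well for
small $\sigma$, and Lemma~\ref{lem:persist}(ii) makes it a trap.

For $n>3$, append uncoupled states with zero dynamics, unit cost, and unit
covariance. A gain $(K,K')$ then costs $J(K)+n-3+(R+B^\top PB)\|K'\|^2$,
where $P$ is the value matrix of $K$. The product of $\cU$ with a ball
about $\bK'=0$ is a trap.
\end{IEEEproof}

\section{The Role of the Weighting Functions}\label{sec:weights}
Theorem~\ref{thm:dim} fits the weight vectors to the plant. We now fix the
weight vectors. Call them \emph{switching} if they take only $N$ distinct
values, so that the deployed gains can be chosen independently.

\begin{theorem}\label{thm:weights}
If the weight vectors are switching, then $\cJ$ has a single stationary
point for every constant plant. Otherwise there are grid weights and a
constant plant with $n=m=2$ and $B=I$ for which $\cJ$ has a trap.
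\end{theorem}
\begin{IEEEproof}
In the switching case $\cJ$ is a sum of single-plant costs in independent
variables. Otherwise, choose a basis of $\R^N$ among the $w_s$ and expand
another weight vector in it. The coefficients sum to one, and at least two
are nonzero. If none is negative, exchange that vector with a basis vector
having a positive coefficient; the expelled vector then has a negative
coordinate. Either way, we obtain a linear functional whose values $t_s$ on
the $w_s$ take both signs and vanish on a set $Z$ of $N-1$ independent
weight vectors. Normalize it so that $\min_st_s=-1$, attained at $s_-$, and
$T=\max_st_s\in(0,1]$.

Fix $c$ with $1/(1+T)<c<1$, and set
\[
A=\begin{bmatrix}0&c\\1&0\end{bmatrix},\qquad
D^0=\begin{bmatrix}0&-c\\1&0\end{bmatrix},\qquad
Q=0,\qquad\Sigma_0=e_1e_1^\top .
\]
The schedule $K^0(s)=-t_sD^0$ is feasible, since $A+tD^0$ has
characteristic polynomial $z^2-c(1-t^2)$. At $s_-$ it sends $e_1$ to zero
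in one step, using only the second input.

Let $f$ be the energy of both inputs at the points of $Z$ plus that of the
first input at $s_-$, with $f=\infty$ if a radius constraint fails. Suppose
$f=0$. On $Z$ the gain annihilates $e_1$ and $Ae_1=e_2$, so $K(s)=-t_sD$
for a single matrix $D$. The first two stages at $s_-$ give $D_{11}=0$ and
$D_{12}(1-D_{21})=0$. If $D_{21}\ne1$, then $D_{12}=0$, and
$|\det(A+TD)|\le1$ gives $D_{21}\le(1/c-1)/T<1$. If $D_{21}=1$, the trace
and determinant of $A+TD$ bound $D_{22}$ and $D_{12}$.

So $\{f=0,\ D_{21}=1\}$ is a compact set that contains $\bK^0$ and has
positive distance from the rest of $\{f=0\}$. For a small neighborhood
$\cU$ of it, $\min_{\partial\cU}f>0$ and $0\notin\overline{\cU}$. For
$\sigma\le1$ take $R=\operatorname{diag}(1/\sigma,1)$, with weight one on
$Z$, weight $\sigma$ at $s_-$, and weight zero elsewhere. Then $\cJ\ge f$
and $\cJ(\bK^0)=\sigma$. Choose $\sigma$ small and apply
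Lemma~\ref{lem:persist}(ii).
\end{IEEEproof}

In particular, the two-vertex weights $w(\rho)=(1-\rho,\rho)^\top$ admit a
trap on every grid of three or more points.

\section{Refinement of the Schedule}\label{sec:refine}
We now let the plants vary. The \emph{uniform design} $\mathcal{H}_{N,q}$
interpolates linearly between $N$ equally spaced vertices in $[0,1]$. It
has $S=q(N-1)+1$ equally spaced grid points and $\nu_s=1/S$. For a general
design define
\[
\varepsilon=\min_{\bK}\max_s\|K(s)-K_s^\circ\|,\qquad
\Lambda=\max_sw_s^\top G_w^{-1}w_s,\qquad
\cJ^\circ=\sum_s\nu_sJ_s^\circ .
\]
None of these involves $\bK^\star$. Note that $\Lambda\ge1$ and
$\cJ^\circ\le\cJ^\star$.

\begin{lemma}[moving the center]\label{lem:center}
Let $n=1$ or $(n,m)=(2,1)$. Fix $Q,R,\Sigma_0$ and a compact set of
stabilizable plants. There are $\varepsilon_0,\kappa,\mu,L>0$ such that,
for each of these plants, the ball $\|\bar K-K^\circ\|\le\varepsilon_0$ is
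stabilizing and $\|\nabla^2J\|\le L$ on it. Moreover, for $\bar K$ in this
ball and every stabilizing $K$,
\begin{equation}\label{eq:breg}
\langle\nabla J(K)-\nabla J(\bar K),K-\bar K\rangle
\ \ge\ \kappa D\ \ge\ \kappa\mu\|K-\bar K\|^2,
\end{equation}
where $D=J(K)-J(\bar K)-\langle\nabla J(\bar K),K-\bar K\rangle$.
\end{lemma}

The proof is in Appendix~\ref{app:center}.

\begin{theorem}\label{thm:good}
In the setting of Lemma~\ref{lem:center} there is a constant $C$ such that
the following hold for every design whose plants lie in the compact set.

(i) If $C\varepsilon\le1$, every stationary point has cost at most
$\cJ^\circ+C\varepsilon^2$.

(ii) If $C\sqrt\Lambda\,\varepsilon\le1$, every feasible schedule satisfies
\begin{align*}
\langle\nabla\cJ(\bK),\bK-\bK^\star\rangle
&\ge\kappa\,(\cJ(\bK)-\cJ^\star),\\
\|\nabla\cJ(\bK)\|^2
&\ge\kappa^2\mu\,\lambda_{\min}(G_w)\,(\cJ(\bK)-\cJ^\star).
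\end{align*}
The minimizer is the only stationary point, and gradient descent with a
small enough constant step converges to it linearly from any feasible
start.

(iii) For a Lipschitz family on $[0,1]$ and any fixed $q$, the condition in
(ii) holds for $\mathcal{H}_{N,q}$ when $N$ is large.
\end{theorem}
\begin{IEEEproof}
Write $\|\bK\|_w^2=\sum_s\nu_s\|K(s)\|^2$. Let $\bar{\bK}$ attain
$\varepsilon\le\varepsilon_0$, let $\bK$ be stationary, and put
$d=\|\bK-\bar{\bK}\|_w$. Averaging \eqref{eq:breg} over the grid gives
\[
\kappa\mu d^2\le\kappa\sum_s\nu_sD_s\le L\varepsilon d,
\]
so $d\le L\varepsilon/(\kappa\mu)$. Part (i) follows from
$\cJ(\bK)\le\cJ(\bar{\bK})+L\varepsilon d+\sum_s\nu_sD_s$ and
$\cJ(\bar{\bK})\le\cJ^\circ+L\varepsilon^2/2$.

Apply the bound on $d$ to $\bK^\star$. By Cauchy--Schwarz,
$\|K^\star(s)-K_s^\circ\|\le\varepsilon+\sqrt\Lambda\,d$, which is at most
$\varepsilon_0$ under the hypothesis of (ii). So \eqref{eq:breg} holds with
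$\bar K=K^\star(s)$. On averaging, the terms in $\nabla J_s(K^\star(s))$
cancel because $\bK^\star$ is stationary. This leaves the first inequality
of (ii), together with
$\cJ(\bK)-\cJ^\star\ge\mu\lambda_{\min}(G_w)\|\bK-\bK^\star\|^2$.
These imply uniqueness and, by Cauchy--Schwarz, the second inequality. If
$1/\eta$ bounds the Hessian on the compact initial sublevel set, a step of
size $\eta$ lowers the cost by at least $\eta\|\nabla\cJ\|^2/2$. Linear
convergence follows.

For (iii), the vertices are grid points, so $G_w\succeq I/S$ and
$\Lambda\le qN$. The Riccati gain is Lipschitz along the family, so
interpolating it gives $\varepsilon=O(1/N)$.
\end{IEEEproof}

In higher dimension the same designs can behave in the opposite way. The
reason is a localized defect that the cost holds in place. Rescale the
parameter so that the vertices are integers and the grid points are
multiples of $1/q$. The \emph{window} at a vertex consists of the grid
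points within distance $W$ of it. The \emph{core} of a schedule there is
the list of its five central vertex gains. The excess on a set of grid
points means the unweighted sum of their excesses. Let $\hat{\bK}$ be the
schedule that equals the Riccati gain at every vertex.

\begin{lemma}[defect]\label{lem:defect}
Let $q\ge4$, $n=q+3$, and $m=q+1$. There are $Q,R,\Sigma_0\succ0$, a
nonempty open set $\mathcal{O}$ of plants, an integer $W>2$, numbers
$E,\delta>0$, a bounded open set $\cU$ of cores, and a schedule $\mathbf{D}$
on the window that vanishes at its ends, with the following properties.
Whenever the plants in the window lie in $\mathcal{O}$:

(a) $\hat{\bK}+\mathbf{D}$ has core in $\cU$ and excess at most $E$ on the
window, and $\hat{\bK}+t\mathbf{D}$ is stabilizing there for $0\le t\le1$;

(b) every schedule with core on $\partial\cU$ has excess at least
$E+3\delta$ on the window;

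(c) the core of $\hat{\bK}$ has distance at least $\delta$ from $\cU$.
\end{lemma}

The construction is in Appendix~\ref{app:defect}.

\begin{theorem}\label{thm:bad}
Take the data of Lemma~\ref{lem:defect} and any continuous family of
stabilizable plants on $[0,1]$ that meets $\mathcal{O}$. There is
$\gamma>0$ such that, for all large $N$, the design $\mathcal{H}_{N,q}$ has
at least $2^{\gamma N}$ disjoint traps, on each of which
$\cJ\ge\cJ^\star+\gamma$.
\end{theorem}
\begin{IEEEproof}
Choose $r>0$ so that, along the family, gains within $2r$ of the Riccati
gain have excess at most $\delta/(2q)$. Choose an integer $\ell$ with
$\ell\lambda_0r^2/2\ge E+\delta$. In a subinterval where the family lies in
$\mathcal{O}$, place $k=\Omega(N)$ windows with at least $\ell$ vertices
between consecutive ones. Call a vertex \emph{free} if it lies in no
window. The largest excess $\eta_N$ of $\hat{\bK}$ at a grid point tends to
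zero as $N\to\infty$.

For a set $I$ of windows, let $\mathcal{V}_I$ be the closed set of schedules
whose core lies in $\overline{\cU}$ at the windows in $I$ and outside $\cU$
at the others. It contains the feasible schedule $\bK_I$ obtained by adding
$\mathbf{D}$ to $\hat{\bK}$ at the windows in $I$. We claim that any
feasible $\bK\in\mathcal{V}_I$ with a core on $\partial\cU$ can be improved
by $\delta/S$ within $\mathcal{V}_I$.

From that core, move left and right to the first free vertex whose gain is
within $r$ of the Riccati gain. Replace $\bK$ by $\bK_I$ at all vertices
strictly between these two. If there is no such vertex on one side, replace
up to and including the end of the interval. Windows are replaced whole, so
the result lies in $\mathcal{V}_I$. Suppose that $j\ge1$ windows and $g$
free vertices were replaced; then $g\ge(j-1)\ell$. By (b) and
\eqref{eq:excess}, the old excess on the affected grid points is at least
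\[
E+3\delta+g\lambda_0r^2 .
\]
For large $N$ the new excess is at most $jE+\delta+q(g+j)\eta_N$, where
$\delta$ accounts for the two cells at the junctions. Once
$q\eta_N\le\min\{\delta,\lambda_0r^2/2\}$, the decrease is at least
\[
\delta+g\lambda_0r^2/2-(j-1)(E+\delta)\ \ge\ \delta .
\]
This proves the claim.

The schedules of $\mathcal{V}_I$ with no core on $\partial\cU$ form an open
set. By the claim and coercivity, its intersection with a large ball is a
well. Different $I$ give disjoint wells. By (c) and \eqref{eq:excess},
$\cJ\ge\cJ^\circ+|I|\lambda_0\delta^2/S$ on $\mathcal{V}_I$, whereas
$\cJ^\star\le\cJ^\circ+\eta_N$. There are at least $2^{k-1}$ sets with
$|I|\ge k/2$, and they give the required traps.
\end{IEEEproof}

In~\cite{sbm}, the critical level $c^\dagger$ is the supremum of the levels
at which the sublevel component of $\bK^\star$ contains no other stationary
point. The mismatch-ratio hypothesis fails above $c^\dagger$.

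\begin{corollary}\label{cor:level}
For a constant plant in $\mathcal{O}$ and the designs $\mathcal{H}_{N,q}$,
one has $c^\dagger-\cJ^\star=O(1/N)$.
\end{corollary}
\begin{IEEEproof}
Here $\hat{\bK}=\bK^\star$. Insert one defect. By (a), the segment from
$\bK^\star$ to $\bK^\star+\mathbf{D}$ has cost $\cJ^\star+O(1/S)$. By (b),
the component of $\bK^\star+\mathbf{D}$ in its own sublevel set keeps its
core in $\cU$. A minimizer over that compact component is stationary, and
it differs from $\bK^\star$ by (c).
\end{IEEEproof}

\section{Conclusion}
The single-plant LQR landscape survives every interpolation scheme exactly
when $n=1$ or $(n,m)=(2,1)$. In those dimensions a sufficiently fine
schedule is globally gradient dominated. In all others, no bound on
heterogeneity can by itself exclude spurious minima, and in the examples of
Theorem~\ref{thm:bad} adding vertices multiplies them.

The traps are open conditions on the data, but they are obtained by
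compactness and use widely separated weights or clustered grids. The
results therefore do not say how often traps arise in practice. As
in~\cite{sbm}, stability is imposed on the design grid only. Two questions
remain: whether almost every single-input plant of order at least three
admits a trap, and whether one plant can serve in Theorem~\ref{thm:bad} for
all $q$ at once.

\appendix
\section{Technical Proofs}\label{app}
\subsection{Moving the Center}\label{app:center}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:center}]
By \eqref{eq:excess} and compactness, there are $r,\kappa_0,L>0$ such that
the ball $\|\Delta\|\le r$ is stabilizing for each plant, and on it
$\nabla^2J\succeq\lambda_0I$, $\|\nabla^2J\|\le L$, and the affine
functions of Lemma~\ref{lem:form} are at least $\kappa_0$. Let
$\varepsilon_0\le r$. For $K$ in this ball, \eqref{eq:breg} holds with
$\kappa=2\lambda_0/L$ and $\mu=\lambda_0/2$.

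Outside the ball, put $e=J(K)-J^\circ$. Then
$e\ge\lambda_0r\|\Delta\|\ge\lambda_0r^2$ and $\|K-\bar K\|\le2\|\Delta\|$.
The forms $\alpha$ have uniformly bounded condition numbers. Hence each of
\[
\frac{|\alpha(\Delta,\bar\Delta)|}{a(K)b(K)},\qquad
J(\bar K)-J^\circ,\qquad
|\langle\nabla J(\bar K),K-\bar K\rangle|
\]
is at most $C'\varepsilon_0e$, for a uniform constant $C'$. For small
$\varepsilon_0$ it follows that $e/2\le D\le2e$ and, by \eqref{eq:radial},
that the left side of \eqref{eq:breg} is at least $\kappa_0e$. So
\eqref{eq:breg} holds there with $\kappa=\kappa_0/2$ and $\mu=\lambda_0/8$.
Take the smaller constants from the two cases.
\end{IEEEproof}

\subsection{Construction of the Defect}\label{app:defect}
The plant is a delay line that ends in a short loop. Inside the defect,
each grid point cuts the line at a different place. The last cut, once
interpolated, would destabilize the loop at the central vertex unless an
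expensive feedback is switched on. That feedback in turn makes it costly to
reopen any cut.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:defect}]
\textit{The plant.} The state is $(x^*,y)$, with $x^*\in\R$ and
$y=(y^0,\dots,y^{q+1})$. The input $u=(u^1,\dots,u^{q+1})$ is regarded as a
vector in $\spn(e_1,\dots,e_{q+1})$. With $c=3/(2(q-1))\le1/2$, let
\[
x^*_+=0,\qquad y_+=A_0y+x^*e_1+u,\qquad
A_0e_j=e_{j+1}\ \ (j\le q),\qquad A_0e_{q+1}=\tfrac15e_0-ce_q .
\]
The characteristic polynomial of $A_0$ is $z^{q+2}+cz^q-\frac15$. So $A_0$
is Schur and invertible, and $e_1=A_0e_0$ is a cyclic vector. Write the
feedback at the grid point $s$ as $u=b_sx^*+D_sy$, and let $\beta_s$ be the
$e_1$-coordinate of $b_s$. Let $e_*$ denote the state with $x^*=1$ and
$y=0$.

\textit{The candidate cores.} Let $\Gamma$ be the infimum of
$\sum_{s>0}\beta_s^2$ over finitely supported scalar schedules with
$\beta_0=1$. Let $\beta^\sharp$ be the unique minimizer of
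\[
\Theta(\beta)=\sum_{|s|\le2}\beta_s^2+\Gamma(\beta_{-2}^2+\beta_2^2)
\quad\text{subject to}\quad\beta_s=-1\ \text{ for }|s|\le1 .
\]
With $t$ ranging over $1/q,\dots,1$, one finds
$\beta^\sharp_{\pm2}=\sum t(1-t)/(\Gamma+\sum t^2)>0$. Hence
$1+\beta_s^\sharp>0$ for $1<|s|\le2$. Put $k_s=q\max\{1-|s|,0\}$, which
takes the values $1,\dots,q$ on $|s|<1$. For
$\xi\in\spn(e_1,\dots,e_{q+1})$ define
\[
X_\xi=-\sum_{j=1}^{q-1}\frac{e_je_{j-1}^\top}{j+1}
-e_{q+1}e_q^\top+\xi e_{q+1}^\top .
\]
Let $\mathcal{Y}$ be the set of cores $b_s=\beta_s^\sharp e_1$,
$D_s=k_sX_\xi$ that satisfy the radius constraints.

The matrix $A_0+kX_\xi$ is supported on its subdiagonal and last column.
Its subdiagonal entry in row $j$ is $1-k/(j+1)$ for $j<q$, is $1$ for
$j=q$, and is $1-k$ for $j=q+1$. Exactly one of these vanishes for each
$k\in\{1,\dots,q\}$. Three facts follow.

First, $\mathcal{Y}$ is compact. For $k=2$ the block with indices
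$1,\dots,q+1$ is diagonally similar to a companion matrix, so the radius
constraint bounds $\xi$.

Second, $\xi_q>0$ on $\mathcal{Y}$. For $k=q$ the last three indices form a
diagonal block of a block-triangular matrix. The coefficient of $z$ in its
characteristic polynomial is $q(q-1)\xi_q-3/2$. On $\mathcal{P}$, in the
coordinates of Lemma~\ref{lem:rigid}, this coefficient equals
$3a_0-a_1-a_2+3a_3\ge-1$.

Third, the \emph{trial core} with $\xi=(c/q)e_q$ lies in $\mathcal{Y}$. Its
characteristic polynomial is
\[
z^{q+2}-c(k-1)(1-k/q)\,z^q-\tfrac15\prod_{j=1}^q(1-k/j).
\]
For every real $k\in[0,q]$ the two lower coefficients have moduli at most
$1/2$ and $1/5$, so the polynomial is Schur.

On $\mathcal{Y}$ the following hold for $|s|<1$:
\begin{enumerate}
\item[(O1)] $(D_s)_{21}\ne0$;
\item[(O2)] if $k_s\ge2$, the subspace of states $y$ that are unobservable
from $u^q$ in closed loop has dimension at most $k_s-1$;
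\item[(O3)] if $k_s=1$, the subspace unobservable from $(u^2,\dots,u^q)$ has
dimension at most two.
\end{enumerate}
For (O2), $u^q$ is a nonzero multiple of $y^{q+1}$, and the subdiagonal is
nonzero in rows $k_s,\dots,q+1$. For (O3), these inputs vanish only on
$\spn(e_0,e_{q-1},e_q)$, and $e_0$ is mapped to $e_1/2$. All three
conditions are open. Choose a bounded open $\cU\supset\mathcal{Y}$ such
that they hold on $\overline{\cU}$. By (O1), $0\notin\overline{\cU}$.

\textit{Three energies.} Summing over the grid points $|s|\le2$, define
\begin{align*}
f_1&=\text{energy of }u^2,\dots,u^{q+1}\text{ from }e_*
\ +\ \text{energy of }u^q\text{ from }e_0,\\
f_2&=\text{energy of }u^1\text{ from }e_*
\ +\ \Gamma(\beta_{-2}^2+\beta_2^2),\\
f_3&=\text{energy of }u^2,\dots,u^{q-1}\text{ from }e_0,
\end{align*}
with $f_1=\infty$ if a radius constraint fails. On $\mathcal{Y}$ these take
constant values $0$, $f_2^\sharp=\Theta(\beta^\sharp)$, and $f_3^\sharp$.
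We show in three steps that on $\overline{\cU}$ the triple $(f_1,f_2,f_3)$
is lexicographically smallest exactly on $\mathcal{Y}$.

\textit{Step 1.} Suppose $f_1=0$. Then $b_s=\beta_se_1$, and $e_*$ is mapped
to $(1+\beta_s)e_1$. Since $u^2$ vanishes at the next step, (O1) gives
$\beta_s=-1$ for $|s|<1$, and by linearity for $|s|\le1$. Thus
$f_2\ge\Theta(\beta)\ge f_2^\sharp$. If equality holds, then
$\beta=\beta^\sharp$ and all inputs from $e_*$ vanish after time zero. As
$e_1$ is cyclic, $D_s=0$ for $1<|s|\le2$. Hence $D_s=k_sX$ for a single
matrix $X$, whose row $0$ is zero. Assume this from now on, and put
$F_k=A_0+kX$.

\textit{Step 2.} We claim that columns $0,\dots,q-2$ of $X$ agree with
those of $X_\xi$ below the diagonal. Suppose this holds for the columns
before $i\le q-2$, and take $k=i+2$. The span of the $F_k$-orbit of $e_0$
then contains $e_0,\dots,e_i$. It is unobservable from $u^q$, so by (O2) it
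equals $\spn(e_0,\dots,e_i)$. Column $i$ of $F_k$ therefore vanishes below
the diagonal, which is the claim for column $i$.

Consequently, for each $k$ and each time $i\le q-1$, the trajectory from
$e_0$ lies in $\spn(e_0,\dots,e_i)$, with $i$th coordinate
$\pi_i(k)=\prod_{j=1}^i(1-k/(j+1))$. For $2\le j\le q-1$, the value of $u^j$
at time $j-1$ is thus $-k\pi_{j-1}(k)/(j+1)$. These terms alone sum to
$f_3^\sharp$. So $f_3\ge f_3^\sharp$, with equality only if each such $u^j$
vanishes at all other times.

\textit{Step 3.} Suppose equality holds. Column $0$ of $X$ agrees with that
of $X_\xi$. Assume the same of all columns before $i$, where
$1\le i\le q-2$, and take $k=i+2$. The state at time $i$ is
$\pi_i(k)e_i\ne0$, so $X_{ji}=0$ for $2\le j\le i$. The next state is then
$kX_{1i}\pi_i(k)e_1$. Since $u^2$ vanishes on it, $X_{1i}=0$. Columns
$0,\dots,q-2$ therefore agree entirely.

Now take $k=1$. The state at time $q-1$ is $e_{q-1}/q$, and
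$u^2,\dots,u^q$ vanish from then on. Write
$F_1e_{q-1}=e_q+\alpha e_1+\theta e_{q+1}$. By (O3), $F_1^2e_{q-1}$ lies in
$\spn(e_{q-1},F_1e_{q-1})$, on which $y^0=y^2=0$ because $q\ge4$. These two
coordinates of $F_1^2e_{q-1}$ are $\theta/5$ and $\alpha$, so
$\theta=\alpha=0$. Then $F_1e_q$ lies in both $\spn(e_{q-1},e_q)$ and
$\spn(e_1,e_{q+1})$, so it is zero. Hence $X=X_\xi$ with $\xi=Xe_{q+1}$, and
the core lies in $\mathcal{Y}$.

\textit{The weights.} Apply Lemma~\ref{lem:persist}(iii) first on
$\partial\cU\cap\{f_1=0\}$, with $f=f_2-f_2^\sharp$, and then on
$\partial\cU$, with $f=f_1$. This gives $\lambda,M_0\ge1$ such that
\begin{equation}\label{eq:gap}
\min_{\partial\cU}\,(M_0f_1+\lambda f_2+f_3)>\lambda f_2^\sharp+f_3^\sharp .
\end{equation}
For $M\ge M_0$ set
\[
Q=0,\qquad R=\operatorname{diag}(M^{-2},1,\dots,1,M,M^{-1}),\qquad
\Sigma_0=e_0e_0^\top+\lambda M^2e_*e_*^\top .
\]
The quantity
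$\sum_{|s|\le2}J_s+\lambda\Gamma(\beta_{-2}^2+\beta_2^2)$ is at least
$M_0f_1+\lambda f_2+f_3$. At the trial core it equals
$\lambda f_2^\sharp+f_3^\sharp+O(1/M)$. Fix $M$ so that the gap in
\eqref{eq:gap} remains strict for this quantity.

\textit{The tails.} Each grid point costs at least $\lambda\beta_s^2$, with
equality if $b_s=\beta_se_1$ and $D_s=0$. So for large $W$ the trial core
extends to a schedule $\mathbf{D}$ that vanishes at $\pm W$ and whose tails
cost arbitrarily little more than
$\lambda\Gamma(\beta_{-2}^2+\beta_2^2)$. Conversely, let
$\Gamma_j\le\Gamma$ be the minimum of $\sum_{0<s\le j}\beta_s^2$ given
$\beta_0=1$. A minimizer has a vertex with $\beta_i^2\le\Gamma/j$, and
cutting it off there shows $\Gamma\le\Gamma_j+q\Gamma/j$. Every schedule
therefore has window cost at least
\begin{equation}\label{eq:lower}
\sum_{|s|\le2}J_s+\lambda\Gamma_{W-2}(\beta_{-2}^2+\beta_2^2),
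\qquad\text{where }\Gamma_{W-2}\to\Gamma .
\end{equation}
Since $\cU$ is bounded, we can fix $W$ so that the minimum of
\eqref{eq:lower} on $\partial\cU$ strictly exceeds the window cost of
$\mathbf{D}$.

Finally, add $\sigma I$ to $Q$ and $\Sigma_0$, and let $\mathcal{O}$ be a
small neighborhood of the plant. The bound \eqref{eq:lower} remains valid,
because its tail term uses only the first stage. It depends only on the
core and is lower semicontinuous in the data. The Riccati gains and costs
tend to zero with $\sigma$, uniformly on $\mathcal{O}$, since the plant is
Schur. The gap thus persists for small $\sigma$ and $\mathcal{O}$, as does
stability along $t\mathbf{D}$ for $0\le t\le1$. Choosing $E$ inside the gap
and $\delta$ small gives (a)--(c).
\end{IEEEproof}

\end{document}
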